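# A SHORT PROOF OF ROCKAFELLAR'S THEOREMS ON SUBDIFFERENTIAL MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Rockafellar showed that the subdifferentials of lower semicontinuous proper convex functions on a real Banach space are maximal monotone, that they are exactly the maximal cyclically monotone operators, and that they determine their functions up to additive constants. We prove all of this from completeness and the separation of convex sets, through one elementary proposition. Maximal monotonicity takes a single application of the proposition and no further passage to a limit. Uniqueness takes a short induction. No conjugate function, bidual, duality mapping or integral is used.**

Throughout, $E$ is a real Banach space, and $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$. A convex function $f:E\to(-\infty,+\infty]$ is *proper* if it is finite somewhere. Its *subdifferential* assigns to each $x\in E$ the set

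$$\partial f(x)=\{x^*\in E^*\mid f(w)\ge f(x)+\langle w-x,x^*\rangle\ \text{ for all } w\in E\}.$$

A multivalued mapping $T:E\to E^*$ is *cyclically monotone* if

$$\sum_{i=0}^{n}\langle x_{i+1}-x_i,x_i^*\rangle\le 0\qquad(x_{n+1}=x_0)$$

for every finite list of pairs $(x_0,x_0^*),\dots,(x_n,x_n^*)$ in its graph. It is *monotone* if this holds for $n=1$, that is, if $\langle x_0-x_1,x_0^*-x_1^*\rangle\ge0$. In either class, $T$ is *maximal* if no member of the class has a strictly larger graph. A one-point graph belongs to both classes, so a maximal operator has a nonempty graph.

We shall prove the two theorems of Rockafellar [12].

THEOREM A. *Every lower semicontinuous proper convex function on $E$ has a maximal monotone subdifferential.*

THEOREM B. *A multivalued mapping $T:E\to E^*$ is maximal cyclically monotone if and only if it is the subdifferential of a lower semicontinuous proper convex function on $E$. Any two such functions with the same subdifferential differ by a constant.*

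The proofs in [12] pass through conjugate functions and nets in $E^{**}$. Theorem A has since been reproved many times, notably by Simons [13], [14] and by Marques Alves and Svaiter [9]. The shortest proofs known to us are those of Lassonde [8], Ivanov and Zlateva [4], and Răşcanu [10]. Each adds a squared norm to $f$, applies the Brøndsted–Rockafellar lemma [1] or Ekeland's principle [2] together with the sum rule, and then proves convergence of the resulting approximate minimizers. Our proof of Theorem A is a shortening of theirs and rests on the same principles. We add the norm as well as its square. The norm cancels the error term in Ekeland's principle exactly, and the convergence argument disappears. A multiple of the norm is also used in [13], where it has to be chosen by means of an extremal slope. Here any sufficiently small multiple will do.

The larger saving is in the uniqueness part of Theorem B, of which other proofs appear in [3], [5], [6] and [7]. The closest is that of Ivanov and Zlateva [5]. They deduce uniqueness from the slope comparison theorem of Thibault and Zagrodny [15], which they prove through a series of lemmas on slopes and a logarithmic auxiliary function. The normalization at a point of the graph, the appeal to symmetry, the comparison of one function with a fraction of the other, and repeated use of Ekeland's principle are all found in [5]. We replace the comparison theorem and its lemmas by an induction of a few lines on a Lipschitz constant, which we have not seen elsewhere. The construction of $f$ from $T$ is Rockafellar's [11], and is repeated so that the proof is complete.

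**2. Preliminary result.** We use the Hahn–Banach theorem in the following form: two disjoint nonempty convex subsets of a real normed space, one of them open, lie on opposite sides of a closed hyperplane. A closed hyperplane in $E\times\mathbf R$ is either vertical or the graph of a continuous affine function on $E$.

In particular, a lower semicontinuous proper convex function $f$ has a continuous affine minorant. To see this, take $y$ with $f(y)$ finite, and separate the closed epigraph of $f$ from a small open ball about $(y,f(y)-1)$. A vertical hyperplane cannot separate this ball from $(y,f(y))$.

The next proposition is a standard combination of Ekeland's principle [2] with separation; compare [1] and [8, Proposition 2.1]. We include the usual proofs of both halves.

PROPOSITION 1. *Let $f$ be a lower semicontinuous proper convex function on $E$, and let $k:E\to\mathbf R$ be a continuous convex function such that $F=f+k$ is bounded below. If $F(y)<+\infty$ and $t>0$, then there are $x\in E$ and $x^*\in\partial f(x)$ with*

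$$F(x)+t\|x-y\|\le F(y),\tag{2.1}$$

$$k(x)\le k(w)+\langle w-x,x^*\rangle+t\|w-x\|\quad\text{for all } w\in E.\tag{2.2}$$

*Proof.* When $F(v)$ is finite, put

$$S(v)=\{w\in E\mid F(w)+t\|w-v\|\le F(v)\}.$$

This set is closed and contains $v$. By the triangle inequality, $w\in S(v)$ implies $S(w)\subset S(v)$. Starting from $x_0=y$, choose $x_{n+1}\in S(x_n)$ with $F(x_{n+1})\le\inf_{S(x_n)}F+2^{-n}$. Every $w\in S(x_{n+1})$ then satisfies

$$t\|w-x_{n+1}\|\le F(x_{n+1})-F(w)\le 2^{-n}.$$

Since $E$ is complete, the nested closed sets $S(x_n)$ have exactly one common point $x$. The relation $x\in S(y)$ is (2.1). Also $S(x)\subset\bigcap_n S(x_n)=\{x\}$, so $F(x)\le F(w)+t\|w-x\|$ for every $w$. In other words,

$$c(w):=k(x)-k(w)-t\|w-x\|\le f(w)-f(x)\quad\text{for all } w\in E.$$

The function $c$ is continuous and concave. Separate the open convex set $\{(w,r)\mid r<c(w)\}$ from the epigraph of $f-f(x)$. The open set projects onto all of $E$, so the hyperplane is not vertical. It is therefore the graph of a continuous affine function $\ell$ with

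$$c\le\ell\le f-f(x).$$

The outer functions vanish at $x$, so $\ell(w)=\langle w-x,x^*\rangle$ for some $x^*\in E^*$. The right-hand inequality says that $x^*\in\partial f(x)$, and the left-hand one is (2.2). ∎

**3. Proofs of Theorems A and B.** Let $f$ be a lower semicontinuous proper convex function on $E$. Adding the inequalities $\langle x_{i+1}-x_i,x_i^*\rangle\le f(x_{i+1})-f(x_i)$ around a cycle shows that $\partial f$ is cyclically monotone, and hence monotone.

*Proof of Theorem* A. Let $z\in E$ and $z^*\in E^*\setminus\partial f(z)$. We must find $x$ and $x^*\in\partial f(x)$ with $\langle x-z,x^*-z^*\rangle<0$.

By the definition of $\partial f(z)$, some $y$ satisfies $f(y)-\langle y-z,z^*\rangle<f(z)$, where $f(z)$ may be $+\infty$. Put

$$k(w)=t\|w-z\|+t\|w-z\|^2-\langle w-z,z^*\rangle,\qquad F=f+k,$$

with $t>0$ so small that $F(y)<F(z)$. Since $f$ has a continuous affine minorant, the quadratic term makes $F$ bounded below. Take $x$ and $x^*\in\partial f(x)$ from Proposition 1, with this $y$ and this $t$. By (2.1), $F(x)<F(z)$, so $x\ne z$. In (2.2) with $w=z$, the terms $t\|x-z\|$ cancel and leave

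$$\langle x-z,x^*-z^*\rangle\le-t\|x-z\|^2<0.\qquad∎$$

*Proof of Theorem* B. A cyclically monotone extension of $\partial f$ is monotone, so it equals $\partial f$ by Theorem A. Thus $\partial f$ is maximal cyclically monotone.

Conversely, let $T$ be maximal cyclically monotone, and fix $(x_0,x_0^*)$ in its graph. Define

$$f(w)=\sup\Big\{\sum_{i=0}^{n-1}\langle x_{i+1}-x_i,x_i^*\rangle+\langle w-x_n,x_n^*\rangle\Big\},$$

where the supremum is over all $n\ge0$ and all lists $(x_1,x_1^*),\dots,(x_n,x_n^*)$ in the graph of $T$. As a supremum of continuous affine functions, $f$ is convex and lower semicontinuous. It is proper because cyclic monotonicity gives $f(x_0)=0$. If $x^*\in T(x)$, appending $(x,x^*)$ to an arbitrary list shows that $f(w)\ge f(x)+\langle w-x,x^*\rangle$ for all $w$. Hence $\partial f$ extends $T$, and $T=\partial f$ by maximality.

For uniqueness, let $f$ and $g$ be lower semicontinuous proper convex functions with $\partial f=\partial g$. By Theorem A, the common graph contains a pair $(a,a^*)$. After adding constants, we may assume that $f(a)=g(a)=0$. Put

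$$k(w)=\|w-a\|-\langle w-a,a^*\rangle,\qquad F=f+k,\qquad G=g+k.$$

Both $F$ and $G$ vanish at $a$ and majorize $\|\cdot-a\|$. We show that $G\le F$. Symmetry then gives $F=G$, and so $f=g$.

Fix $\theta\in(0,1)$, and for $t>0$ consider the statement

$$P(t):\quad\text{whenever } F(y)<+\infty,\text{ some } x \text{ satisfies }\ \theta G(x)+t\|x-y\|\le F(y).$$

The choice $x=a$ proves $P(1)$. We claim that $P(\theta t)$ implies $P(t)$. Given $y$ with $F(y)<+\infty$, take $x$ and $x^*$ from Proposition 1. Since $x^*\in\partial g(x)$, we have $g(x)\le g(w)-\langle w-x,x^*\rangle$. Adding this to (2.2) gives

$$G(x)\le G(w)+t\|w-x\|\quad\text{for all } w\in E.$$

By (2.1), $F(x)$ is finite. Let $w$ be the point that $P(\theta t)$ provides for $x$. Then

$$\theta G(x)\le\theta G(w)+\theta t\|w-x\|\le F(x)\le F(y)-t\|x-y\|,$$

which proves the claim.

By induction, $P(\theta^{-n})$ holds for every $n\ge0$. So if $F(y)<+\infty$, there are points $y_n$ with

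$$\theta G(y_n)+\theta^{-n}\|y_n-y\|\le F(y).$$

As $G\ge0$, these points converge to $y$, and lower semicontinuity gives $\theta G(y)\le F(y)$. Letting $\theta\uparrow1$, we obtain $G\le F$. ∎

REMARK. The argument in [12] draws the conclusion $g=f+\text{const}$ from the inclusion $\partial f(x)\subset\partial g(x)$ for all $x$. That form is also covered, since Theorem A turns the inclusion into an equality. Completeness of $E$ has been used only to produce the point $x$ in Proposition 1. When $E$ is reflexive, one can simply take for $x$ a minimizer of $F+t\|\cdot-y\|$.
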